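# Nyström Regularization with Overlapping Delay Vectors: A Sub-sampling Size Independent of the Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential sub-sampling takes $m$ consecutive inputs of a time series as Nyström centers. In an autoregression with memory size $d$, neighbouring centers share $d-1$ of their $d$ entries, and arguments based on mixing lose a factor $d$. We show that this loss does not occur for product kernels. Consider a nonlinear autoregression satisfying a Dobrushin-type condition, and a Gaussian kernel with an arbitrary bandwidth in each lag. Then $\lambda^{-1}\operatorname{polylog}(n)$ consecutive centers give the error bound of kernel ridge regression on $n$ independent samples with regularization parameter $\lambda$, uniformly over all $d\le n$. The proof combines a concentration inequality for sliding windows with a Markov–Bernstein inequality for dependent variables. Both have constants that are polynomial in the interaction order. An example shows that, without product structure, order $d$ consecutive centers can be needed for consistency alone.

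## 1 Introduction

A nonparametric forecaster predicts the next value of a series from its last $d$ values. Kernel ridge regression (KRR) is a standard tool for this task, and Nyström regularization makes it affordable by restricting the estimator to the span of $m$ kernel sections. For independent inputs and a bounded kernel, about $1/\lambda$ centers suffice, up to a logarithm (Rudi et al., 2015).

Sun, Dai, Wang and Lin (2022) proposed taking the centers from one contiguous stretch of the series. They proved learning rates for this *sequential sub-sampling* under $\tau$-mixing. In their analysis $d$ is fixed, and the mixing parameters enter the constants.

For long memory their proposal has a peculiar feature. The $m$ centers contain only $m+d-1$ observations, whereas $m$ well separated centers contain $md$. The inputs also cannot mix before lag $d$, even when the series is white noise. A blocking argument keeps one input in every $d$ and therefore asks for about $d/\lambda$ centers. This suggests a question: *does the overlap between consecutive centers force the sub-sampling size to grow with the memory size?*

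There are two difficulties. First, each observation enters $d$ different inputs, so the empirical covariance is not a sum of nearly independent terms. Second, the entries of one input are dependent. Their joint density can be exponentially far from a product density, and the eigenfunctions of the integral operator are unknown. Our contributions are as follows.

- *Theory.* For product kernels the answer is no. Any $\lambda^{-1}\operatorname{polylog}(n)$ time points give a regularized covariance equivalent to the population one (Theorem 1). The learning bound for independent data follows, with constants free of $d$ (Theorem 2).
- *Method.* We bound the fluctuations of the empirical covariance by empirical covariances of discrete derivatives. Two such bounds feed into each other and close with a polynomial loss (Proposition 3). This matters because the relevant interaction order grows with $n$.
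- *Limits.* The power $\lambda^{-1}$ in Theorem 1 is optimal, and the product structure cannot be dropped (Proposition 1).

The powers of $\log n$ that we obtain are large. The results determine the polynomial order of the sub-sampling size and are not a numerical prescription.

Section 2 describes the model and the algorithm, and Section 3 states the main results. Section 4 discusses related work, Section 5 gives the limiting examples, and Section 6 contains the remaining proofs.

## 2 Forecasting with Long Memory via Nyström Regularization

### 2.1 Delay vectors

Let $(\xi_t)_{t\in\mathbb Z}$ be a stationary series in a Polish space $E$. The inputs are
$$x_t=(\xi_{t-1},\dots,\xi_{t-d})\in\mathcal X=E^d,$$
with common law $\rho_X$. The data are $D=\{(x_t,y_t)\}_{t=1}^n$, where $n\ge3$ and $d\le n$. One-step forecasting is the case $y_t=\xi_t$. We write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$.

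### 2.2 Weakly interacting series

Suppose that, given the whole past, $\xi_t$ has a positive density $p(\cdot\mid x_t)$ with respect to a probability measure $\nu$ on $E$.

For a function $H$ of several variables, let $\operatorname{osc}_iH$ be its largest change when only variable $i$ changes. Let $\operatorname{osc}_{ij}H$ be the supremum of the absolute mixed second differences in variables $i$ and $j$. Regard $\log p$ as a function of the variables $0,1,\dots,d$, where variable $0$ is the new value, and put
$$M_1=\sum_i\operatorname{osc}_i\log p,\qquad M_2=\sum_{i\ne j}\operatorname{osc}_{ij}\log p .$$
The second sum is over ordered pairs.

**Definition 1.** The series has *variance constant* $\alpha\ge1$ if
$$\operatorname{Var}F\le\alpha\sum_{s\in S}\mathbb E(F-F_s)^2\tag{1}$$
for every finite $S\subset\mathbb Z$, every bounded function $F$ of $(\xi_t)_{t\in S}$, and all bounded functions $F_s$ of $(\xi_t)_{t\in S\setminus\{s\}}$.

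Independent series have $\alpha=1$ by the Efron–Stein inequality. Section 6.2 derives the following from a theorem of Wu (2006).

**Property 1.** If $M_1<\infty$ and $M_2<4$, then (1) holds with $\alpha=4/(4-M_2)$.

For example, consider the nonparametric autoregression $\xi_t=f_0(x_t)+\varepsilon_t$ with independent standard logistic noise. Take $\nu$ to be the noise law. Its density $e^{-U}$ satisfies $|U'|\le1$ and $|U''|\le1/2$, and $\log p(z\mid x)=U(z)-U(z-f_0(x))$. With $F_1=\sum_i\operatorname{osc}_if_0$ and $F_2=\sum_{i\neq j}\operatorname{osc}_{ij}f_0$, the mean value theorem gives
$$M_1\le2\|f_0\|_\infty+F_1,\qquad M_2\le4F_1+F_2+F_1^2/2 .$$
In particular, for
$$\xi_t=\sum_{i=1}^db_i\sin\xi_{t-i}+\varepsilon_t,\qquad\sum_i|b_i|\le0.4,$$
the numbers $M_1,M_2,\alpha$ are bounded independently of $d$.

### 2.3 Nyström regularization with sequential sub-sampling

Let $K$ be a measurable positive definite kernel on $\mathcal X$ with separable reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$, and write $K_x=K(x,\cdot)$. For $T\subset\{1,\dots,n\}$ of size $m$, let $\mathcal H_T=\operatorname{span}\{K_{x_t}:t\in T\}$ and
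$$f_{D,T,\lambda}=\arg\min_{f\in\mathcal H_T}\ \frac1n\sum_{t=1}^n(f(x_t)-y_t)^2+\lambda\|f\|_K^2 .$$
Sequential sub-sampling is the choice $T=\{j,\dots,j+m-1\}$. We allow any $T$ chosen independently of the data, and by conditioning we treat it as fixed.

Define
$$L_Kf=\int f(x)K_x\,d\rho_X,\qquad L_{K,T}f=\frac1m\sum_{t\in T}f(x_t)K_{x_t},\qquad\|f\|_T^2=\frac1m\sum_{t\in T}f(x_t)^2 .$$
The subscript $D$ stands for $T=\{1,\dots,n\}$. The effective dimension is $\mathcal N(\lambda)=\operatorname{Tr}((L_K+\lambda I)^{-1}L_K)$.

## 3 Theoretical Behaviors

### 3.1 Setup and assumptions

**Assumption 1.** $M_1,M_2\le M$, and the series has variance constant $\alpha$.

**Assumption 2.** $K(x,x')=\prod_{i=1}^d\kappa_i(x_i,x_i')$, where each $\kappa_i$ is positive definite and $\kappa_i(z,z)=1$. Moreover, one of the following holds.

- **(a)** $1-\kappa_i\le\theta_i$ everywhere, where $\theta_i\in(0,2]$, $\sum_i\theta_i\le\Theta$ and $\Theta\ge1$. In this case put $\Gamma_n=\Theta^5(\Theta^2+\log n)^5\log^8n$.
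- **(b)** $E\subset\mathbb R$, the measure $\nu$ has an exponential moment and is not a point mass, and $\kappa_i(z,z')=\exp(-\gamma_i(z-z')^2)$ with arbitrary $\gamma_i>0$. In this case put $\Gamma_n=\log^{53}n$.

Case (a) requires no smoothness, and $\Gamma_n=O(\log^{13}n)$ when $\Theta$ is bounded. For instance, $\Theta=1$ works on $[0,1]^d$ for both $\exp(-\|x-x'\|_2^2/d)$ and $\exp(-\|x-x'\|_1/d)$. In case (b) the bandwidths may depend on $n$ and $d$ in any way.

**Assumption 3.** $y_t=f_\rho(x_t)+\varepsilon_t$, where $f_\rho=L_K^rh_\rho$ for some $0<r\le1$ and $h_\rho\in L^2_{\rho_X}$. There is a filtration $(\mathcal G_t)$ for which $x_t$ is predictable, $y_t$ is adapted, and
$$\mathbb E[\varepsilon_t\mid\mathcal G_{t-1}]=0,\qquad\mathbb E[\varepsilon_t^2\mid\mathcal G_{t-1}]\le\sigma^2,\qquad\mathbb Ey_t^4\le\sigma^4 .$$

The conditions on the noise hold for one-step forecasting in the autoregression of Section 2.2.

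### 3.2 Learning rate analysis

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\lambda\le1$. There is a constant $C^*\ge1$, depending only on $M$ and $\alpha$, and on $\nu$ in case (b), with the following property. If*
$$m=|T|\ge C^*\Gamma_n/\lambda,\tag{2}$$
*then with confidence $1-2n^{-4}$,*
$$\tfrac1{16}(L_K+\lambda I)\preceq L_{K,T}+\lambda I\preceq16(L_K+\lambda I).\tag{3}$$

Condition (2) involves neither $d$ nor the position and spacing of $T$. It is the condition for independent inputs, with $\Gamma_n$ in place of a single logarithm.

**Theorem 2.** *Under Assumptions 1–3, if $0<\lambda\le1$ and (2) holds, then*
$$\mathbb E\|f_{D,T,\lambda}-f_\rho\|_\rho^2\le C\Big(\lambda^{2r}\|h_\rho\|_\rho^2+\sigma^2\,\frac{\mathcal N(\lambda)+1}{n}\Big),$$
*where $C$ is an absolute constant.*

Substituting the usual choice of $\lambda$ gives the following.

**Corollary 1.** *Suppose also that $\mathcal N(\lambda)\le C_0\lambda^{-s}$, where $0<s\le1$ and $2r+s>1$. Take $\lambda=n^{-1/(2r+s)}$. Every sequential sub-sample with $C^*\Gamma_nn^{1/(2r+s)}\le m\le n$ satisfies*
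$$\mathbb E\|f_{D,T,\lambda}-f_\rho\|_\rho^2\le C\big(\|h_\rho\|_\rho^2+\sigma^2(C_0+1)\big)\,n^{-\frac{2r}{2r+s}} .$$

This is the benchmark rate for independent data (Caponnetto and De Vito, 2007). The capacity condition always holds with $s=C_0=1$. Thus, for a Gaussian kernel and $f_\rho\in\mathcal H_K$, a window of $\sqrt n\operatorname{polylog}(n)$ centers gives squared error $O(n^{-1/2})$ for every $d\le n$. The fitted forecaster is stored as $2m+d-1$ numbers, compared with $m(d+1)$ for separated centers.

## 4 Related Work

### 4.1 Nyström regularization

Bach (2013) and Rudi et al. (2015) analyzed uniformly sampled centers. The deduction of Theorem 2 from (3) is a version of the projection argument of Rudi et al., and we claim no novelty for that step.

Sun et al. (2022) introduced sequential sub-sampling. Under geometric $\tau$-mixing they require $m\gtrsim n^{(s+1)/(2r+s)}$, up to logarithms. Their assumptions allow general smooth kernels and more general noise. Ours use the delay structure, which is what makes uniformity in $d$ possible.

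### 4.2 Kernel methods for dependent samples

Blocking (Yu, 1994) and the Bernstein inequalities of Banna et al. (2016) and Blanchard and Zadorozhnyi (2019) treat $x_t$ as a general mixing sequence. Their sample requirements carry its mixing time. Ziemann and Tu (2022) remove the mixing time from the leading term of the risk, but it remains in the burn-in. Kachaiev et al. (2026) obtain capacity-dependent KRR rates for Markov chains under a contraction condition in a kernel geometry.

For Nyström centers, the burn-in is exactly the quantity of interest. Proposition 1(b) shows that its dependence on $d$ cannot be removed for general bounded kernels. The obstacle posed by overlap is also noted by Popa et al. (2026), whose transfer from independent to dependent delay vectors is restricted to well separated windows.

### 4.3 Structured random matrices

For independent inputs and linear features, the design is a random Toeplitz matrix, and overlap is known to cost only logarithms (Meckes, 2007; Krahmer et al., 2014). Kekatos and Giannakis (2011) treat quadratic Volterra designs. The matrix chaos inequalities of Bandeira et al. (2025) apply to polynomials of fixed degree in independent variables, with a power of the logarithm that grows with the degree. Theorem 1 needs dependent variables and interaction orders of size at least $\log n$. We know of no earlier bound in this setting.

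Our proofs adapt three existing ideas. Lemma 2 uses the symmetrization with odd powers of Huang and Tropp (2021). Lemma 1 is a discrete Bochner computation, of the kind used for spectral gaps by Boudou et al. (2006), applied in the opposite direction. Bounding a covariance deviation in terms of itself goes back to Rudelson (1999).

## 5 Two Limiting Examples

**Proposition 1.** *Let the $\xi_t$ be independent uniform signs.*

*(a) Let $K(x,x')=\exp(-\|x-x'\|_2^2/(4d))$, $1\le j\le d$ and $\lambda=(4d)^{-j}/50$. For any choice of centers, (3) implies $m\ge(4j)^{-j}/(50\lambda)$.*

*(b) There is an absolute $c>0$ such that, for every large even $d$, there are a kernel $K$ and a target $f_\rho$ with the following properties.*

- *$K(x,x)=1$, and $1-K(x,x')\le40/d$ whenever $x$ and $x'$ differ in one coordinate.*
- *Assumption 3 holds with $r=1/2$, $\|h_\rho\|_\rho=\sigma=1$ and $\varepsilon_t=0$.*
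- *For every $n$, every $\lambda>0$ and every sequential sub-sample with $m\le d/2000$, we have $\mathbb E\|f_{D,T,\lambda}-f_\rho\|_\rho^2\ge c$.*

**Proof.** (a) Here $\kappa_i(z,z')=a+bzz'$, with $a=(1+e^{-1/d})/2\ge e^{-1/d}$ and $b=(1-e^{-1/d})/2\ge1/(4d)$. The $\binom dj$ multilinear monomials of degree $j$ are eigenfunctions of $L_K$, with eigenvalue $a^{d-j}b^j\ge50\lambda/e>15\lambda$. If $m<\binom dj$, a nonzero combination of them vanishes at all centers, which contradicts (3). Finally, $\binom dj\ge(d/j)^j$.

(b) Put $g(x)=d^{-1/2}\sum_ix_i$, and let $W(t)=(1-t)_+^4(4t+1)$ be the Wendland function. Define
$$K(x,x')=W(|g(x)-g(x')|),\qquad f_\rho=W(|g|).$$
The first property follows from $1-W(t)\le10t^2$. The second holds because $f_\rho=K_{x^\circ}$ whenever $g(x^\circ)=0$, and $\rho_X$ has full support.

Let the window start at $j$. For $l<m$,
$$g(x_{j+l})-g(x_j)=d^{-1/2}\sum_{i=0}^{l-1}(\xi_{j+i}-\xi_{j+i-d}),$$
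and the summands are independent. By Kolmogorov's inequality, all these differences are less than $1$ in modulus with probability at least $1-2m/d\ge0.999$. By the central limit theorem, $\mathbb P(|g(x_j)|\ge3)>0.002$ for large $d$.

Hence, with probability at least $0.001$, every center has $|g|\ge2$. On this event all of $\mathcal H_T$ vanishes on the support of $f_\rho$, so the squared error is at least $\|f_\rho\|_\rho^2$. This number has a positive limit as $d\to\infty$. ∎

## 6 Proofs

We first reduce the learning bound to (3). We then prove two functional inequalities, combine them into a bound for operator differences, and apply that bound to product kernels.

### 6.1 Error decomposition

Write $A=L_K+\lambda I$, $A_T=L_{K,T}+\lambda I$ and $f_\lambda=A^{-1}L_Kf_\rho$. For $v\in\mathbb R^n$, let $S^*v=n^{-1}\sum_tv_tK_{x_t}$.

**Proposition 2.** *Under Assumption 3, if (3) holds for both $T$ and $D$, then*
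$$\|f_{D,T,\lambda}-f_\rho\|_\rho\le273\lambda^r\|h_\rho\|_\rho+16\|A^{-1/2}S^*\varepsilon\|_K+4\|f_\rho-f_\lambda\|_D .$$

**Proof.** The spectral theorem gives
$$\|f_\rho-f_\lambda\|_\rho\le\lambda^r\|h_\rho\|_\rho,\qquad\lambda\|A^{-1/2}f_\lambda\|_K\le\lambda^r\|h_\rho\|_\rho.\tag{4}$$
Let $P$ be the orthogonal projection onto $\mathcal H_T$. Since $L_{K,T}(I-P)=0$, (3) gives $\|A^{1/2}(I-P)\|^2\le16\lambda$. Therefore
$$\|A_D^{1/2}(I-P)f_\lambda\|_K\le4\|A^{1/2}(I-P)A^{1/2}\|\,\|A^{-1/2}f_\lambda\|_K\le64\lambda^r\|h_\rho\|_\rho .$$

The KRR estimator $f^*=A_D^{-1}S^*y$ satisfies
$$A_D(f^*-f_\lambda)=S^*\varepsilon+S^*\big((f_\rho-f_\lambda)(x_t)\big)_t-\lambda f_\lambda.$$
Since $\|A_D^{-1/2}S^*v\|_K^2\le n^{-1}\sum_tv_t^2$, we obtain
$$\|A_D^{1/2}(f^*-f_\lambda)\|_K\le4\|A^{-1/2}S^*\varepsilon\|_K+\|f_\rho-f_\lambda\|_D+4\lambda^r\|h_\rho\|_\rho .$$

The estimator $f_{D,T,\lambda}$ is the orthogonal projection of $f^*$ onto $\mathcal H_T$ in the norm $\|A_D^{1/2}\cdot\|_K$. Its distance from $f_\lambda$ in that norm is therefore at most the sum of the two bounds above. The claim follows from $\|f\|_\rho\le4\|A_D^{1/2}f\|_K$ and (4). ∎

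### 6.2 Two functional inequalities

Condition on the series up to some time, and let $\mu$ be the law of a finite block of the values that come next. Its density with respect to the product of copies of $\nu$ is $e^H$, where $H=\sum_t\log p(\xi_t\mid x_t)$. Put $c_{ij}=\operatorname{osc}_{ij}H$. Summing over shifts gives
$$\operatorname{osc}_iH\le M_1,\qquad\sum_{j\ne i}c_{ij}\le M_2 .$$

Let $p_i$ be the conditional density of variable $i$ under $\mu$, given all the others. Then $e^{-M_1}\le p_i\le e^{M_1}$, and the same bounds hold for $p$. Changing variable $i$ alters $\log p_j$ by a function of variable $j$ with oscillation at most $c_{ij}$. In particular, it multiplies $p_j$ by a factor in $[e^{-c_{ij}},e^{c_{ij}}]$.

**Proof of Property 1.** Suppose the log-ratio $h$ of two probability densities has oscillation at most $c$. Along their exponential interpolation, the probability of a set $B$ has derivative $\operatorname{Cov}(1_B,h)$, whose modulus is at most $c/4$. Hence the Dobrushin matrix of $\mu$, for the discrete metric, has row sums at most $M_2/4$.

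Theorem 2.1 of Wu (2006) states that, if this matrix has spectral radius $\varrho<1$, then $(1-\varrho)\operatorname{Var}_\mu F$ is at most the sum of the expected single-site conditional variances of $F$. This proves (1) conditionally on the past up to any time before $S$.

The $d$-step transition law of $(x_t)$ dominates $e^{-dM_1}\nu^{\otimes d}$, so the chain is uniformly ergodic. The variance of $\mathbb E[F\mid\text{past}]$ therefore tends to zero as the conditioning time tends to $-\infty$, and (1) follows. ∎

Let $\nu_i$ denote integration of variable $i$ against $\nu$, and put $\partial_i=I-\nu_i$. These operators are commuting idempotents. A function has *order at most $k$* if it is a sum of bounded functions of at most $k$ variables each.

**Lemma 1.** *If $M_1,M_2\le M$ and $f$ has order at most $k$, then*
$$\sum_{i=1}^d\|\partial_if\|_\rho^2\le C_Mk\|f\|_\rho^2,\qquad C_M=(1+M)e^{3M}.$$

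**Proof.** The measure $\rho_X$ is a mixture of the conditional laws $\mu$ described above, so it suffices to work under one such law. Put
$$W_i=\mathbb E\,\nu_i[(\partial_if)^2],\qquad W(f)=\sum_iW_i,\qquad M'=e^M+Me^{2M}.$$
Since $\mathbb E(\partial_if)^2\le e^MW_i$, it is enough to prove $W(f)\le kM'\,\mathbb Ef^2$. We use induction on $k$. The case $k=0$ is trivial.

Set $U_i=\partial_if/p_i$. The identity $\mathbb E[F/p_i]=\mathbb E\,\nu_iF$ gives
$$\mathbb E[fU_i]=W_i,\qquad\mathbb EU_i^2\le e^MW_i .$$
For $i\ne j$, let $p_{ij}$ be the joint conditional density of variables $i$ and $j$. Then
$$\mathbb E[U_iU_j]=\mathbb E\,\nu_i\nu_j[R\,\partial_if\,\partial_jf],\qquad R=\frac{p_{ij}}{p_ip_j}.$$
The ratio $p_{ij}/p_i$ is the conditional density of variable $j$ when variable $i$ is not observed. It is thus an average of $p_j$ over the values of variable $i$, and $|R-1|\le e^{c_{ij}}-1\le e^Mc_{ij}$. Moreover,
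$$\nu_i\nu_j[\partial_if\,\partial_jf]=\nu_i\nu_j[(\partial_i\partial_jf)^2],\qquad\mathbb E\,\nu_i\nu_j[(\partial_if)^2]\le e^MW_i .$$
It follows that
$$\mathbb E[U_iU_j]\le\mathbb E\,\nu_i\nu_j[(\partial_i\partial_jf)^2]+e^{2M}c_{ij}\frac{W_i+W_j}2 .$$

Freeze variable $i$ of $\partial_if$ at a value $z$. The resulting function has order at most $k-1$. Apply the induction hypothesis to it, under the same law $\mu$, and integrate over $z$ against $\nu$. This gives
$$\sum_{j\ne i}\mathbb E\,\nu_i\nu_j[(\partial_i\partial_jf)^2]\le(k-1)M'W_i .$$
Altogether, $\mathbb E(\sum_iU_i)^2\le kM'W(f)$. By Cauchy–Schwarz,
$$W(f)^2=\Big(\mathbb E\Big[f\sum_iU_i\Big]\Big)^2\le kM'\,W(f)\,\mathbb Ef^2,$$
which completes the induction. ∎

The next lemma compares a random operator with arbitrary leave-one-out versions of itself. No variable is resampled in its variance term, which will let us close a recursion. We write $[X]_q=(\mathbb E\|X\|^q)^{1/q}$, using the operator norm or the absolute value.

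**Lemma 2.** *Assume (1). Let $G$ and $G_s$, $s\in S$, be bounded self-adjoint operator-valued functions of $(\xi_t)_{t\in S}$, of bounded rank, on a separable Hilbert space. Suppose that $G_s$ does not depend on $\xi_s$. Put $\Delta_s=G-G_s$ and $V=\sum_s\Delta_s^2$. If $q$ is an odd positive integer and $\operatorname{rank}V\le e^q$, then*
$$[G-\mathbb EG]_{2q}^2\le25\,\alpha q^2\,[V]_q .$$

**Proof.** Let $X=G-G'$, where $G'$ is computed from an independent copy of the series. Since $q$ is odd, $\mathbb EX^q=0$. Use subadditivity of the variance over the two copies, and apply (1) to each matrix entry. We obtain
$$\mathbb E\operatorname{Tr}X^{2q}\le2\alpha\sum_s\mathbb E\|X^q-(X-\Delta_s)^q\|_{HS}^2.\tag{5}$$

For each $1\le j\le q$, the expansion of this difference has $\binom qj$ words with $j$ factors $\Delta_s$. We claim that each such word has Hilbert–Schmidt norm at most
$$\|\Delta_s\|^{j-1}\,\big\||X|^{q-j}\Delta_s\big\|_{HS}.\tag{6}$$
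To see this, complexify the space, put $R=|X|+\epsilon I$, and define
$$h(e_0,\dots,e_j)=\sup\|U_0R^{e_0}\Delta_sU_1R^{e_1}\cdots\Delta_sU_jR^{e_j}\|_{HS},$$
where the supremum is over unitaries $U_l$ commuting with $R$. Imaginary powers of $R$ are such unitaries, so the three-lines theorem shows that $h$ is log-convex. Its maximum on the simplex $\{e_l\ge0,\ \sum_le_l=q-j\}$ is therefore attained at a vertex. At a vertex, $h\le\|\Delta_s\|^{j-1}\|R^{q-j}\Delta_s\|_{HS}$. Taking the $U_l$ to be powers of the sign of $X$, with sign $1$ on its kernel, and letting $\epsilon\to0$ proves (6).

We have $\|\Delta_s\|^2\le\|V\|$. By Hölder's inequality for traces and the rank assumption, the sum over $s$ of the squares of (6) is at most
$$\|V\|^{j-1}\operatorname{Tr}(X^{2(q-j)}V)\le(e\|V\|)^j(\operatorname{Tr}X^{2q})^{(q-j)/q}.$$
Put $a=(\mathbb E\operatorname{Tr}X^{2q})^{1/(2q)}$ and $b=(e[V]_q)^{1/2}$. The inequalities of Minkowski and Hölder turn (5) into
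$$a^q\le\sqrt{2\alpha}\,\big((a+b)^q-a^q\big).$$
If $a>0$, this implies $qb/a\ge\log(1+(2\alpha)^{-1/2})\ge1/(3\sqrt\alpha)$. Finally, $[G-\mathbb EG]_{2q}\le a$ by Jensen's inequality, and $9e<25$. ∎

### 6.3 Bounds for operator differences

**Definition 2.** Let $N,\beta\ge1$. A separable Hilbert space $(\mathcal F,|\cdot|)$ of measurable functions on $\mathcal X$ is *$(N,\beta)$-admissible* if the following hold.

1. $\|f\|_\rho\le|f|$ for all $f\in\mathcal F$.
2. $\partial_i\mathcal F\subset\mathcal F$, and $\sum_i|\partial_if|^2\le\beta|f|^2$ for all $f\in\mathcal F$.
3. There are $\omega_i\in(0,1]$ with $\sum_i\omega_i\le\beta$ such that, for every $B\subset\{1,\dots,d\}$,
$$\|f\|_\infty^2\le N_B|f|^2\quad\text{for all }f\in\mathcal F_B,$$
where $N_B=N\prod_{i\in B}\omega_i$ and $\mathcal F_B=\{f\in\mathcal F:\partial_if=f\text{ for all }i\in B\}$.

**Proposition 3.** *Assume (1), and let $\mathcal F$ be $(N,\beta)$-admissible. There is an absolute constant $C$ such that, if $m\ge C\alpha^4\beta^5N\log^8n$, then with confidence $1-n^{-4}$,*
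$$\big|\,\|f\|_T^2-\|f\|_\rho^2\,\big|\le\tfrac12|f|^2\qquad\text{for all }f\in\mathcal F.$$

**Proof.** Let $q$ be the least odd integer with $e^q\ge4n^2$. Put $\ell=2\beta$ and $\Lambda=300\alpha\beta q^2$. Taking the maximum of at most $2n$ random variables increases a common bound on $[\cdot]_{2q}$ by a factor of at most $2$.

We have $\partial_i\mathcal F_B\subset\mathcal F_{B\cup i}\subset\mathcal F_B$. If $\mathcal F_B\ne\{0\}$, condition 2 forces $|B|\le\beta$, and hence
$$\sum_iN_{B\cup i}\le\ell N_B.\tag{7}$$
Sets $B$ with $\mathcal F_B=\{0\}$ contribute nothing below.

For deterministic weights $w\in[0,1]^n$, define
$$Z(B,w)=\sup\Big\{\sum_tw_tf(x_t)^2:\ f\in\mathcal F_B,\ |f|\le1\Big\}\le N_B\|w\|_1 .$$
Define also
$$\zeta(u,v)=\sup\{[Z(B,w)]_{2q}:N_B\le u,\ \|w\|_1\le v\},\qquad Y=\max\Big\{1,\ \sup_{u\ge1}\frac{\zeta(u,\ell u)}{\ell u}\Big\}.$$
The number $Y$ is finite, because $\zeta\le Nn$. We first bound all deviations in terms of $Y$, and then use that bound to estimate $Y$.

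*Step 1: the variance term.* Fix $B$ and $w$ with $N_B\le u$ and $\|w\|_1\le v$, and write $Z=Z(B,w)$. Define operators from $\mathcal F_B$ to $\mathbb R^n$ by
$$\Phi f=\big(\sqrt{w_t}\,f(x_t)\big)_t,\qquad D_sf=\big(\sqrt{w_t}\,\partial_{t-s}f(x_t)\big)_t,\qquad1-d\le s\le n-1 .$$
Here $\partial_i=0$ for $i\notin\{1,\dots,d\}$. Terms with a time index outside $\{1,\dots,n\}$ are omitted throughout.

Coordinate $t-s$ of $x_t$ is $\xi_s$, so $\Phi-D_s$ does not depend on $\xi_s$. We apply Lemma 2 to $G=\Phi^*\Phi$ and $G_s=(\Phi-D_s)^*(\Phi-D_s)$. We have $\|G\|=Z$, $\|\mathbb EG\|\le v$, $\operatorname{rank}V\le4n^2$, and
$$\Delta_s=D_s^*\Phi-D_s^*D_s+\Phi^*D_s,\qquad\|V\|=\sup_{|f|\le1}\sum_s|\Delta_sf|^2 .$$

For $g\in\mathbb R^n$, conditions 2 and 3 and Cauchy–Schwarz give
$$|D_s^*g|^2\le\beta\sum_iN_{B\cup i}\,g_{s+i}^2 .$$
Thus $\|D_s\|^2\le\beta u$, and by (7), $\sum_s|D_s^*g|^2\le\beta\ell u\|g\|_2^2$. For $|f|\le1$ we also have
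$$\sum_s\|D_sf\|_2^2=\sum_i\sum_tw_t(\partial_if(x_t))^2\le\beta Z .$$
Consequently,
$$\sum_s|D_s^*\Phi f|^2\le\beta\ell uZ,\qquad\sum_s|D_s^*D_sf|^2\le\beta\ell uZ.\tag{8}$$

For the third term, take a set of lags $J$ and numbers $a_i\in(0,1]$, $i\in J$. Let $D_s^J$ keep the rows of $D_s$ with $t-s\in J$. Put $w^s_t=w_ta_{t-s}$ when $t-s\in J$, and $w_t^s=0$ otherwise. Moving the factors $\sqrt{a_i}$ into $\Phi^*$ gives
$$|\Phi^*D_s^Jf|^2\le Z(B,w^s)\sum_{i\in J}a_i^{-1}w_{s+i}(\partial_if(x_{s+i}))^2 .$$
Summing over $s$ and using condition 2, we obtain
$$\sum_s|\Phi^*D_s^Jf|^2\le\beta\,\max_sZ(B,w^s)\,\max_{i\in J}\frac{Z(B\cup i,w)}{a_i}.\tag{9}$$

*Step 2: deviations in terms of $Y$.* Let $u\ge1$. In (9), take all lags and $a_i=\min(1,N_{B\cup i})$. Then $\|w^s\|_1\le\ell u$ by (7), and
$$Z(B\cup i,w)/a_i\le\max(Z,v)\le v+\|G-\mathbb EG\| .$$
Together with (8), this gives
$$\|V\|\le3\beta\,(v+\|G-\mathbb EG\|)\,\big(2\ell u+\max_sZ(B,w^s)\big).$$
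Put $\delta=[G-\mathbb EG]_{2q}$. By Cauchy–Schwarz, $[V]_q\le12\beta Y\ell u(v+\delta)$. Lemma 2 yields $\delta^2\le\Lambda Y\ell u(v+\delta)$, so
$$\delta\le\sqrt{\Lambda Y\ell uv}+\Lambda Y\ell u.\tag{10}$$
It follows that
$$\zeta(u,v)\le2v+2\Lambda Y\ell u.\tag{11}$$
This also holds for $u<1$, where $\zeta(u,v)\le v$.

*Step 3: a bound for $Y$.* Let $u\ge1$ and $v=\ell u$. Split the lags into
$$J_1=\{i:N_{B\cup i}>u/(4\Lambda^2)\}$$
and its complement $J_2$. Apply (9) to each part with $a_i=1$.

By (7), $|J_1|\le4\Lambda^2\ell$. For $J_1$, the first maximum in (9) is therefore at most $4\Lambda^2\ell u$, and the second is at most $Z$.

For $J_2$, the first maximum is at most $Z$. By (11), the second has $[\cdot]_{2q}$-norm at most
$$2\zeta\big(u/(4\Lambda^2),\ell u\big)\le\ell u\,(4+Y/\Lambda).$$

Now $\Delta_s$ is a sum of four terms. Writing $\bar Z=[Z]_{2q}$, we get
$$[V]_q\le4\beta\bar Z\,\ell u\,(6+4\Lambda^2+Y/\Lambda).$$
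By Lemma 2 and the inequality $\sqrt{ab}\le(a+b)/2$,
$$\bar Z\le\ell u+\delta\le\ell u+\frac{\bar Z}2+\frac\Lambda6\,\ell u\,(6+4\Lambda^2+Y/\Lambda).$$
Taking the supremum over $B$, $w$ and $u$ gives $Y\le2+2\Lambda+\frac43\Lambda^3+Y/3$. Hence $Y\le3\Lambda^3$.

*Step 4: conclusion.* Use (10) with $B=\emptyset$, $w=1_T$, $u=N$ and $v=m$. If $m\ge300\Lambda^4\ell N$, then $\delta\le0.11m$. Markov's inequality gives
$$\mathbb P(\|G-\mathbb EG\|>m/2)\le e^{-2q}\le n^{-4}.$$
Since $\Lambda^4\ell=O(\alpha^4\beta^5\log^8n)$, the proposition follows. ∎

### 6.4 Error analysis

The space $\mathcal H_K$ need not contain the constants, and so it need not be invariant under $\partial_i$. We enlarge it slightly and then truncate the interaction order.

**Lemma 3.** *Let Assumptions 1 and 2(a) hold, and let $1/n\le\lambda\le1$. Put*
$$k=\lceil1+4\Theta^2+\log n\rceil,\qquad\beta=k\max(14\Theta,C_M).$$
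*There is an $(e/\lambda,\beta)$-admissible space $\mathcal F$ with the following property. For every $f$ with $\|f\|_K\le1$, there is $g\in\mathcal F$ such that*
$$\|f-g\|_\infty^2\le\lambda,\qquad|g|^2\le\|g\|_\rho^2+\lambda .$$

**Proof.** *Enlargement.* Fix $z_0\in E$ and put $e_i=1-\kappa_i(\cdot,z_0)$, so that $0\le e_i\le\theta_i$. Define
$$\kappa_i'(z,z')=\kappa_i(z,z')+\frac{e_i(z)e_i(z')}{\Theta\theta_i}.$$
Let $\mathcal H_i'$ be the space of this kernel, and let $\phi_i(z)=\kappa_i'(z,\cdot)$. The identity $1=\kappa_i(\cdot,z_0)+e_i$ shows that $1\in\mathcal H_i'$. In this space,
$$\|1\|^2\le1+\Theta\theta_i,\qquad\|\phi_i(z)\|^2\le1+\theta_i/\Theta,\qquad\|\phi_i(z)-\phi_i(z')\|^2\le3\theta_i.\tag{12}$$
Let $K'=\prod_i\kappa_i'$. Then $\mathcal H_K$ embeds contractively in $\mathcal H_{K'}=\bigotimes_i\mathcal H_i'$.

*Truncation.* Let $Q_i$ be the orthogonal projection onto $1^\perp$ in factor $i$. Since $\langle\phi_i(z),1\rangle=1$,
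$$\|Q_i\phi_i(z)\|^2=\|\phi_i(z)\|^2-\|1\|^{-2}\le2\Theta\theta_i .$$
Let $\Pi$ be the spectral projection of $\sum_iQ_i$ onto $[0,k]$. Functions in its range have order at most $k$. Moreover,
$$\|(I-\Pi)K'_x\|_{K'}^2\le e^{-k}\prod_i\big(\|\phi_i(x_i)\|^2+(e-1)\|Q_i\phi_i(x_i)\|^2\big)\le e^{1+4\Theta^2-k}\le\lambda .$$
Let $\mathcal F$ be the range of $\Pi$, with norm $|g|^2=\|g\|_\rho^2+\lambda\|g\|_{K'}^2$. Then $g=\Pi f$ has the two stated properties.

*Admissibility.* Condition 1 is immediate.

On $\mathcal H_i'$ we have $\partial_ih=h-(\int h\,d\nu)1$. By (12),
$$\|\partial_i\|^2\le\big(1+\sqrt{2(1+2\Theta)}\big)^2\le14\Theta.$$
The operator $\partial_i$ acts only on factor $i$ and annihilates constants. Hence $\partial_i=\partial_iQ_i$, and $\partial_i$ preserves $\mathcal F$. For $g\in\mathcal F$,
$$\sum_i\|\partial_ig\|_{K'}^2\le14\Theta\sum_i\|Q_ig\|_{K'}^2\le14\Theta k\|g\|_{K'}^2 .$$
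Together with Lemma 1, this gives condition 2.

For condition 3, take $\omega_i=\min(1,3\theta_i)$, whose sum is at most $3\Theta\le\beta$. Let $g\in\mathcal F_B$. In the formula $g(x)=\langle g,\bigotimes_i\phi_i(x_i)\rangle_{K'}$, we may replace $\phi_i(x_i)$ by $\phi_i(x_i)-\int\phi_i\,d\nu$ for each $i\in B$ with $3\theta_i<1$. Then (12) gives
$$g(x)^2\le e\,\|g\|_{K'}^2\prod_{i\in B}\omega_i\le\frac e\lambda\,|g|^2\prod_{i\in B}\omega_i .$$
This proves condition 3. ∎

**Proof of Theorem 1.** Condition (2) implies $\lambda\ge1/m\ge1/n$.

*Case (a).* Apply Proposition 3 to the space of Lemma 3. Its requirement on $m$ follows from (2). On the resulting event, the function $g$ associated with any $\|f\|_K\le1$ satisfies
$$\|g\|_\rho^2\le2\|g\|_T^2+\lambda,\qquad\|g\|_T^2\le\tfrac32\|g\|_\rho^2+\tfrac12\lambda .$$
Since $\|f-g\|_\infty^2\le\lambda$, we conclude that, with confidence $1-n^{-4}$,
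$$\|f\|_\rho^2\le8\|f\|_T^2+12\lambda,\qquad\|f\|_T^2\le6\|f\|_\rho^2+9\lambda\qquad\text{for all }\|f\|_K\le1.\tag{13}$$
This implies (3).

*Case (b).* Put $\Sigma=\sum_i\min(1,\gamma_i)$. Since $\nu$ is not a point mass,
$$c=\tfrac12e^{-M}\inf_{z'\in\mathbb R}\int\min(1,(z-z')^2)\,d\nu(z)>0 .$$
If $z'$ is determined by the past of $\xi_s$, then $p\ge e^{-M}$ gives
$$\mathbb E[\kappa_i(\xi_s,z')\mid\text{past}]\le1-c\min(1,\gamma_i).$$
Condition successively, starting from the latest observation. We obtain $\mathbb EK(x_t,x_{t'})\le e^{-c\Sigma}$ for $t'<t$, and $\mathbb EK(x_t,x')\le e^{-c\Sigma}$ for each fixed $x'$.

Suppose first that $c\Sigma\ge6\log n$. Then
$$\|L_K\|^2\le\iint K^2\,d\rho_X\,d\rho_X\le n^{-6}.$$
By Markov's inequality, the off-diagonal entries of the kernel matrix sum to at most $1$ with confidence $1-n^{-4}$. On this event $\|L_{K,T}\|\le2/m\le2\lambda$. Since also $\|L_K\|\le\lambda$, (3) holds.

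Suppose now that $c\Sigma<6\log n$. Choose $R=C(M,\nu)\log n\ge1$ so that $2ne^M\nu(|z|>R)\le n^{-4}$. Let $\pi:E\to E$ fix every point of $E\cap[-R,R]$ and send all other points to one point of that set. Apply $\pi$ coordinatewise.

The kernel $K(\pi x,\pi x')$ satisfies Assumption 2(a) with $\theta_i=\min(1,4R^2\gamma_i)$ and $\Theta=O(\log^3n)$. Its factor $\Gamma_n$ is $O(\log^{53}n)$. If $\|f\|_K\le1$, then $f\circ\pi$ lies in the unit ball for this kernel, so (13) applies to $f\circ\pi$.

With confidence $1-n^{-4}$, the map $\pi$ changes no observation, and then $\|f\circ\pi\|_T=\|f\|_T$. Also, since $\|f\|_\infty\le1$,
$$\big|\,\|f\circ\pi\|_\rho^2-\|f\|_\rho^2\,\big|\le n^{-4}\le\lambda .$$
Thus, with confidence $1-2n^{-4}$, (13) holds for $f$ with $13\lambda$ and $15\lambda$ in place of $12\lambda$ and $9\lambda$. This again implies (3). ∎

**Proof of Theorem 2.** By Theorem 1, (3) holds for both $T$ and $D$ outside an event of probability at most $4n^{-4}$. Martingale differences are orthogonal, so
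$$\mathbb E\|A^{-1/2}S^*\varepsilon\|_K^2=\frac1{n^2}\sum_t\mathbb E\big[\varepsilon_t^2\|A^{-1/2}K_{x_t}\|_K^2\big]\le\frac{\sigma^2\mathcal N(\lambda)}n .$$
Stationarity and (4) give $\mathbb E\|f_\rho-f_\lambda\|_D^2\le\lambda^{2r}\|h_\rho\|_\rho^2$. Proposition 2 now gives the required bound on the event where (3) holds.

On the exceptional event, compare the objective with its value at zero. Since $\lambda\ge1/n$,
$$\|f_{D,T,\lambda}\|_\rho^2\le\|f_{D,T,\lambda}\|_K^2\le\sum_ty_t^2 .$$
We also have $\|f_\rho\|_\rho\le\sigma$. By Cauchy–Schwarz and $\mathbb Ey_t^4\le\sigma^4$, this event contributes $O(\sigma^2/n)$ to the expected squared error. ∎
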